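\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,tikz}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\lep}{\lessapprox}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}

\begin{document}

\title{Inductive Matrix Completion with Random Features:\\ Bad Local Minima Vanish, Return, and Vanish Again}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In inductive matrix completion (IMC), an $n\times n$ low rank matrix is recovered from $m$ entries with the help of $d$ features per row and column. Zilber and Nadler showed that the unregularized least squares objective has no bad local minima once $m\gtrsim d^2\log n$, provided only that the features are incoherent. The target matrix is arbitrary. We ask how many entries this conclusion requires when the features are Gaussian, and answer up to factors polynomial in the rank and in $\log n$:
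(i) if $m\ll n$, the threshold is $m^2n=d^4$;
(ii) if $m\gg n$, it is $m^2n=d^5$;
and (iii) for bad local minima near the target, it is $mn\min\{m,n\}=d^4$.
The guarantees are free of the condition number, and each is matched by an explicit target. It follows that more uniformly sampled, noiseless entries can make the landscape worse. For $n=d^{3/2}$, bad local minima vanish at $m\approx d^{5/4}$, return at $m\approx d^{3/2}$, and vanish again at $m\approx d^{7/4}$.
\end{abstract}

\section{Introduction}

Inductive matrix completion (IMC) seeks a rank-$r$ matrix $X^*=AM^*B^\top\in\R^{n\times n}$, given $m$ of its entries and the feature matrices $A,B\in\R^{n\times d}$ \cite{JD13,XJZ13}. The simplest approach is to write the unknown $d\times d$ matrix as $UV^\top$ and minimize the squared error on the observed entries. Zilber and Nadler \cite[Theorem~3.1]{ZN22} proved that this objective has no bad local minima if $A,B$ are $\mu$-incoherent and $m\gtrsim\mu^2d^2\log n$. What sets their theorem apart is that $X^*$ need not be incoherent. It may be any rank-$r$ matrix compatible with the features.

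In their simulations the features span random subspaces, and recovery succeeds with hardly more entries than the $(2d-r)r$ degrees of freedom. There, however, $M^*$ is drawn independently of the features, which makes $X^*$ incoherent. The theorem allows much more: the singular vectors of $M^*$ may point at the feature vectors of a few particular rows and columns. This suggests the following question. \emph{With random features and an arbitrary target, how many entries does it take to rule out bad local minima?}

The two natural guesses are $d^2$, where the restricted isometry property (RIP) begins to hold, and $dr$, where the target becomes identifiable. We show that both are wrong throughout the range $d\ll n\ll d^2$. In this informal discussion, $\ll$, $\gg$ and $\approx$ ignore powers of $r\log n$.

\begin{table}[t]
\caption{Landscape guarantees for an $n\times n$ target of rank $r$ with $d$ features. The last row omits powers of $r\log n$ and assumes $\min\{m,n\}\gg d$. See Section~\ref{sec:comparison} for details.}
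\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccccc}
\hline
Work & Features & \begin{tabular}{@{}c@{}}Target may depend\\ on the features?\end{tabular} & Regularizer? & Sample size\\
\hline
\cite{GSG18} & $\mu$-incoherent & yes & yes & $m\gtrsim\mu^2rd^3$\\
\cite{ZN22} & $\mu$-incoherent & yes & no & $m\gtrsim\mu^2d^2\log n$\\
\cite{McR26} & \begin{tabular}{@{}c@{}}sub-Gaussian, new\\ for each observation\end{tabular} & no & optional & $m\gtrsim rd\log d$\\
This work & Gaussian & yes & no & \begin{tabular}{@{}c@{}}$m^2n\gg d^4$ if $m\ll n$\\ $m^2n\gg d^5$ otherwise\end{tabular}\\
\hline
\end{tabular}
\end{table}

Our first result is a guarantee (Theorem~\ref{thm:upper}). For every target, with high probability there are no bad local minima if $m^2n\gg d^5$, and also if $m\ll n$ and $m^2n\gg d^4$. This improves on $d^2$ by a power of $d$ as soon as $n\ge d^{1+c}$ for some $c>0$; see Table~\ref{tab}. The guarantee covers a regime where the sampling operator is far from an isometry even on the tangent space at the target.

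Our second result is that these conditions are necessary (Theorem~\ref{thm:lower}). We construct three targets, which depend on the features but not on the observed positions, whose bad local minima fill the complementary regime. In all of them the target is uniquely determined by the observations.

Together, the two theorems give the phase diagram of the problem (Corollary~\ref{cor} and Figure~\ref{fig}). It is not monotone in $m$. For $d^{4/3}\ll n\ll d^{5/3}$, there is a single target for which a small random sample yields no bad local minima, while a larger one does.

\medskip
{\bf Notation.}
The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms, and $\ip{\cdot,\cdot}$ is the Frobenius inner product. For a matrix $M$ we write $\sigma_r(M)$ for its $r$-th largest singular value, $M^+$ for its pseudoinverse, and $\col(M)$, $\row(M)$ for its column and row spaces. An isometry is a matrix with orthonormal columns. The rows of $A,B$ are $a_i^\top,b_j^\top$, and $A_S$ is the submatrix with rows in $S$. The letters $C,c$ denote positive absolute constants that may change from line to line.

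\section{Problem Formulation}

Let $A,B\in\R^{n\times d}$ be independent matrices with i.i.d.\ standard normal entries. A \emph{target} is a rank-$r$ matrix $M^*=M^*(A,B)\in\R^{d\times d}$ that may depend on the features in any measurable way, and $X^*=AM^*B^\top$. Each pair $(i,j)\in[n]\times[n]$ belongs to $\Omega$ with probability $p=m/n^2$, independently of the other pairs and of $A,B$.

For $E,F\in\R^{d\times d}$ and $\Gamma\subseteq\Omega$, put
\[
E[i,j]=a_i^\top Eb_j,\qquad \ip{E,F}_\Gamma=\frac1m\sum_{(i,j)\in\Gamma}E[i,j]\,F[i,j],\qquad \|E\|_\Gamma^2=\ip{E,E}_\Gamma .
\]
The factorized IMC objective is
\begin{equation}\label{eq:f}
f(U,V)=\|UV^\top-M^*\|_\Omega^2,\qquad U,V\in\R^{d\times r}.
\end{equation}
Orthonormalizing the columns of $A,B$, as in \cite{ZN22}, is an invertible linear change of the variables $U,V$. It does not affect the following notions.

\begin{definition}
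A local minimum of $f$ is \emph{bad} if its objective value is positive. The landscape is \emph{benign} if at every critical point either $UV^\top=M^*$ or the Hessian has a negative eigenvalue. A point $(U,V)$ is \emph{near the target} if $\|AUV^\top B^\top-X^*\|_F\le0.99\,\sigma_r(X^*)$.
\end{definition}

Throughout, $n\ge8$ and
\[
\Lambda=r\log n,\qquad \eta=\frac{d}{\min\{m,n\}}.
\]
We fix a sufficiently large absolute constant $C_0$ and assume
\begin{equation}\label{eq:standing}
d\ge\Lambda^{C_0},\qquad \min\{m,n\}\ge d\,\Lambda^{C_0}.
\end{equation}
Under \eqref{eq:standing}, with probability (w.p.) at least $1-Cn^{-2}$, no two matrices of rank at most $r$ have the same observed entries (Lemma~\ref{lem:rip}). Identifiability is therefore never the obstacle in what follows.

\section{No Bad Local Minima below the RIP Threshold}

The following guarantee is proven in Appendix~\ref{app:upper}.

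\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing}, let $M^*$ be any rank-$r$ target, and set
\[
\pi_1=\frac{d^4}{mn\min\{m,n\}}+\frac{d^2}{n^2},\qquad \pi_2=\min\Big\{\frac mn,\ \frac{d^5}{m^2n}\Big\}.
\]
\begin{enumerate}
\item[(a)] W.p.\ at least $1-\Lambda^{C_0}\pi_1$, every critical point near the target satisfies $UV^\top=M^*$.
\item[(b)] W.p.\ at least $1-\Lambda^{C_0}(\pi_1+\pi_2)$, the landscape is benign.
\end{enumerate}
\end{theorem}

Neither the incoherence nor the condition number of $X^*$ appears in the theorem. Gaussianity enters its proof only through the spectral bounds \eqref{eq:features} on submatrices of $A,B$, so it holds for any fixed features that satisfy those bounds.

\subsection{Working without an upper isometry}

One observed entry $(i,j)$ already gives $\|a_ib_j^\top\|_\Omega^2\gtrsim(d^2/m)\|a_ib_j^\top\|_F^2$. As is well known for rank-one measurements \cite{CZ15,ZJD15}, the RIP thus fails when $m\ll d^2$. For a coherent target it fails on the tangent space as well. A column of $X^*$ can have unusually large entries in about $\max\{1,n/m\}$ rows, one of which is then observed. That observation makes the upper isometry constant on the tangent space about $d^2/\max\{m,n\}$.

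We therefore control such heavy rows only at critical points. The main step, Lemma~\ref{lem:local}, localizes the first-order condition to individual columns of the $n\times n$ matrix, although these are not free variables. It shows that the error is small on all columns in which a heavy row is observed. It follows that a critical point $M=UV^\top\ne M^*$ is nearly rank deficient, in the sense that $\sigma_r(M)<\Lambda^{-3}\|M-M^*\|_F$. This gives part (a).

For part (b) we find a direction of negative curvature at such a point. If $m\ll n$, most heavy rows are never observed, and the direction can avoid the others. Otherwise it cannot, and we bound the curvature that these rows add. The two cases give the two terms of $\pi_2$.

\section{Targets with Bad Local Minima}

The next theorem, proven in Appendix~\ref{app:lower}, shows that each threshold in Theorem~\ref{thm:upper} is attained.

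\begin{theorem}\label{thm:lower}
Assume \eqref{eq:standing} and one of the following:
\begin{enumerate}
\item[(a)] $m\ge n\Lambda^{C_0}$ and $m^2n\le d^5\Lambda^{-C_0}$;
\item[(b)] $mn^2\le d^4\Lambda^{-C_0}$;
\item[(c)] $m\le n/\Lambda$ and $m^2n\le d^4\Lambda^{-C_0}$.
\end{enumerate}
Then there is a rank-$r$ target for which $f$ has a bad local minimum w.p.\ at least $1-C/\Lambda$. In case (a) the target does not depend on $m$. In cases (b) and (c) the bad local minimum satisfies $\|AUV^\top B^\top-X^*\|_F\le C\sigma_r(X^*)/\Lambda$.
\end{theorem}

Case (a) is the one in which more data hurts, and its mechanism is easy to describe for $r=1$. Take $M^*$ of norm about one and roughly proportional to $a_1b_1^\top$. The correlation of a candidate $X$ with $X^*$ is then governed by the corner entry $X_{11}$, which is unobserved. A rank-one matrix can change the sign of this entry only by making its first row or its first column zero. For $m\ll n$ neither contains an observed entry. For $m\gg n$ both do, and zeroing one of them costs about $d/n$ in the objective. On the other hand, a matrix whose corner has the wrong sign can fit all the observations in both, at a cost of about $(m/nd)^{2/3}$. It is trapped when the second cost is smaller than the first, that is, when $m^2n\ll d^5$.

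Cases (b) and (c) also bear on the Gauss-Newton method \texttt{GNIMC} of \cite{ZN22}. For large $n$, balanced factorizations of these minima meet the initialization conditions of \cite[Theorem~5.1]{ZN22}. Being critical points, they are fixed points of the method. The local convergence guarantee of \texttt{GNIMC} thus cannot be extended to these sample sizes.

\section{The Phase Diagram}

\begin{corollary}\label{cor}
Fix $r\ge1$, $\nu>1$ and $1<\theta<2\nu$. Let $n=\lceil d^\nu\rceil$, $m=d^\theta$ and $d\to\infty$.
\begin{enumerate}
\item[(a)] If $2\theta+\nu>5$, or if $\theta<\nu$ and $2\theta+\nu>4$, then for every target the landscape is benign w.p.\ $1-o(1)$.
\item[(b)] If $\theta>\nu$ and $2\theta+\nu<5$, or if $\theta\le\nu$ and $2\theta+\nu<4$, then some target has a bad local minimum w.p.\ $1-o(1)$.
\item[(c)] The supremum over targets of the probability of a bad local minimum near the target tends to one if $\theta+\nu+\min\{\theta,\nu\}<4$, and to zero if $\theta+\nu+\min\{\theta,\nu\}>4$.
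\end{enumerate}
\end{corollary}

\begin{proof}
Substitute into Theorems~\ref{thm:upper} and~\ref{thm:lower}. Note that $2\theta+\nu>5$ and $\nu>1$ imply $\theta+2\nu>4$, so $\pi_1$ is polynomially small in both cases of (a).
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=6.5cm,y=4.6cm]
\fill[black!45] (1,1)--(1,2)--(1.333,1.333)--(2,1)--cycle;
\fill[black!15] (1,2)--(1.333,1.333)--(1.667,1.667)--cycle;
\draw[thick] (1,2)--(1.667,1.667)--(1.333,1.333)--(2,1);
\draw (1,2)--(1.333,1.333);
\draw[dashed] (1.5,1)--(1.5,2);
\draw[dotted] (1,2)--(2.15,2) node[right] {\small\cite{ZN22}};
\draw[->] (1,1)--(2.2,1) node[right] {$\nu$};
\draw[->] (1,1)--(1,2.12) node[above] {$\theta$};
\foreach \t/\s in {1/{1},1.333/{\frac43},1.667/{\frac53},2/{2}}{
 \node[below] at (\t,1) {$\s$}; \node[left] at (1,\t) {$\s$};}
\node at (1.9,1.5) {benign};
\end{tikzpicture}
\caption{The landscape for a worst-case target, with $n=d^\nu$ and $m=d^\theta$. Dark region: there are bad local minima near the target. Light region: there are bad local minima, but none near the target. The dashed line $n=d^{3/2}$ crosses the boundary of the benign region three times.}
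\label{fig}
\end{figure}

For example, let $n=d^{3/2}$ and take the target of Theorem~\ref{thm:lower}(a). With $d^{1.4}$ random entries its landscape is benign w.p.\ $1-o(1)$. If further random entries are revealed, bringing $m$ to $d^{1.6}$, it has a bad local minimum w.p.\ $1-o(1)$. The diagram also has a jump at $\nu=5/3$, where the sample size beyond which the landscape stays benign drops from $d^{5/3}$ to $d^{7/6}$.

\subsection{Comparison to prior art}\label{sec:comparison}

\textbf{Guarantees for arbitrary targets.} The landscape results of \cite{GSG18,ZN22} rest on the RIP, and hence need $m\gtrsim d^2$. The entry for \cite{GSG18} in Table~\ref{tab} is its bound as restated in \cite{ZN22}, for $d\ge\log n$. Those results hold for all incoherent features, whereas ours needs the stronger property \eqref{eq:features}. We know of no earlier landscape guarantee for arbitrary targets below $d^2$ entries.

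\textbf{Landscapes beyond the RIP.} The closest work is by McRae \cite{McR26}. His Theorem~1.1 gives a benign landscape under a lower isometry on low rank matrices and an upper isometry on the tangent space at the target, with constants in ratio below about $1.42$. It also allows noise and overparametrization, which we do not treat. He verifies these conditions with $m\gtrsim rd\log d$ independent rank-one measurements of a fixed target. In our setting, the ratio for a worst-case target is about $d^2/\max\{m,n\}$ or more, so his condition requires $m$ or $n$ to be about $d^2$. All the transitions in Figure~\ref{fig} occur where that ratio is polynomially large.

\textbf{Incoherent targets.} Convex programming \cite{XJZ13} and projected gradient methods \cite{ZDG18,YM26} recover incoherent targets from a number of entries nearly linear in $d$. These are guarantees for specific algorithms, and their sample sizes grow with the incoherence of $X^*$. For the target of Theorem~\ref{thm:lower}(a), that incoherence is of order $d/r$.

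\textbf{Negative results.} Additional observations are known to harm matrix completion when an adversary chooses their positions \cite{CG18}, and for specially designed observation patterns \cite{YZLS22}. The latter work also obtains bad local minima from sign changes. In phase retrieval, local convexity fails with $o(d\log d)$ measurements \cite{LWW23}. What is new here is that the landscape deteriorates under uniformly random sampling, with high probability, between thresholds that can be located.

\section{Summary and Discussion}

We determined, up to powers of $r\log n$, the sample sizes at which unregularized IMC with Gaussian features is benign for every target. The answer depends polynomially on the ambient dimension $n$ and is not monotone in $m$. In contrast, $d$ entries suffice for identifiability, up to the same factors.

Several questions remain. We did not optimize the powers of $r$ and $\log n$, and we do not resolve the behavior on the boundary lines of Figure~\ref{fig}. For $r\ge2$ our bad targets have a large condition number, so the diagram for well-conditioned targets of higher rank may differ. Finally, Theorem~\ref{thm:lower} shows that bad local minima exist, but not that a randomly initialized method is attracted to them. It would be interesting to know whether the success probability of gradient descent is also non-monotone in $m$.

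\newpage
\appendix

\textbf{Additional notation.}
Let $\ell=\log n$. We write $x\lep y$ if $x\le\Lambda^Cy$ for an absolute constant $C$. No constant in the proofs depends on $C_0$, which is chosen last. By \eqref{eq:standing} we may thus assume that $\Lambda$ exceeds any given constant, and that any quantity $\lep\sqrt\eta$ is below any given negative power of $\Lambda$. We write $i\sim j$ for $(i,j)\in\Omega$. A row or column is \emph{observed} if it contains an element of $\Omega$. Every statement about $A$ or about rows has a symmetric version for $B$ or for columns, and conversely. We use both.

We rely on three standard facts.
\begin{itemize}
\item For $s\le t$, the singular values of an $s\times t$ standard Gaussian matrix are within $\sqrt s+\lambda$ of $\sqrt t$, except w.p.\ $2e^{-\lambda^2/2}$ \cite[Theorem~II.13]{DS01}.
\item (Matrix Chernoff \cite[Theorem~1.1]{Tro12}.) Let $Z$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, with $\mu_-I\preceq\mathbb EZ\preceq\mu_+I$, and let $t\in[0,1]$. Then $Z\preceq(1+t)\mu_+I$ except w.p.\ $ke^{-t^2\mu_+/(3R)}$, and $Z\succeq(1-t)\mu_-I$ except w.p.\ $ke^{-t^2\mu_-/(2R)}$.
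\item (Bernstein \cite[Theorem~1.6]{Tro12}.) Let $Z_i$ be independent centered $k\times k$ matrices of norm at most $R$, with $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ of norm at most $\sigma^2$. Then $\|\sum Z_i\|_2\le C(\sigma\sqrt t+Rt)$ except w.p.\ $2ke^{-t}$.
\end{itemize}

\section{Auxiliary Lemmas}

\subsection{Properties of the features}

\begin{lemma}\label{lem:features}
W.p.\ at least $1-Cn^{-2}$, we have $|\Omega|\le2m$, each row and column contains at most $\Delta=C\ell\eta m/d$ elements of $\Omega$, and
\begin{equation}\label{eq:features}
\|A^\top A/n-I\|_2\le C\sqrt{d/n},\qquad \|A_SA_S^\top-dI\|_2\le C\big(\sqrt{d|S|\ell}+|S|\ell\big)\quad\forall S\subseteq[n],
\end{equation}
and likewise for $B$.
\end{lemma}

\begin{proof}
The claims on $\Omega$ are Chernoff bounds, since $\eta m/d=\max\{1,m/n\}$. For \eqref{eq:features}, apply the Gaussian bound to $A$ with $\lambda=\sqrt d$ and to $A_S$ with $\lambda=3\sqrt{|S|\ell}$, and take a union bound over $S$. For $|S|>d$ only the bound on the largest singular value is needed.
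\end{proof}

We work on this event from now on. By \eqref{eq:features}, $\|A_S\|_2^2\le C_1(d+|S|\ell)$ for an absolute constant $C_1$. If $|S|\le cd/\ell$, the eigenvalues of $A_SA_S^\top$ lie in $[d/2,2d]$. In particular, $d/2\le\|a_i\|^2\le2d$. Also $|a_i^\top a_{i'}|\le C\sqrt{d\ell}$ for $i\ne i'$.

Let $P$ be a matrix with $d$ rows and let $\Gamma\subseteq\Omega$. Let $S_t$ be the set of rows containing at least $t$ elements of $\Gamma$. Then $\sum_{1\le t\le\Delta}|S_t|=|\Gamma|$, and summing the bounds on $\|A_{S_t}P\|_F^2$ gives
\begin{equation}\label{eq:edge}
\frac1m\sum_{(i,j)\in\Gamma}\|P^\top a_i\|^2\le C\ell\Big(\eta+\frac{|\Gamma|}m\Big)\|P\|_F^2 .
\end{equation}
Call row $i$ \emph{spiky for $P$} if $\|P^\top a_i\|^2>2C_1\ell\|P\|_F^2$. The set $S$ of such rows satisfies $2C_1\ell|S|\le C_1(d+|S|\ell)$. Hence
\begin{equation}\label{eq:spiky}
|S|\le d/\ell,\qquad \|A_S\|_2^2\le2C_1d .
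\end{equation}
Call $\Gamma\subseteq\Omega$ \emph{thin} if it is covered by $d$ rows and $d$ columns. A thin set has $|\Gamma|\le2d\Delta\lep\eta m$.

The next lemma says that prescribed values on a few columns can be realized with little effect on the others. Part (ii) uses the truncation iteration of \cite{LV10}.

\begin{lemma}\label{lem:kernel}
(i) Let $1\le k\le cd/\ell$, let $z\in\R^n$ be a unit vector with at most $k$ nonzero entries, and let $v=B^\top z/\sqrt d$. Then $\|v\|\le2$, and there is a set $S$ containing the support of $z$, with $|S|\le2k$, such that
\[
\|(Bv-\sqrt d\,z)_S\|\le C\sqrt{k\ell},\qquad |b_j^\top v|\le C\sqrt\ell\quad\forall j\notin S.
\]
(ii) For every $z\in\R^n$ there is $w\in\R^d$ with $\|w\|\le4\|z\|/\sqrt d$ and $\|Bw-z\|_\infty\le C\sqrt{\ell/d}\,\|z\|$.
\end{lemma}

\begin{proof}
(i) Add to the support of $z$ the $k$ other indices with the largest $|b_j^\top v|$, and call the result $S$. Then $(Bv-\sqrt dz)_S=(B_SB_S^\top-dI)z_S/\sqrt d$, so \eqref{eq:features} gives the first displayed bound, as well as $\|v\|\le2$. The smallest of the $k$ added values is therefore at most $C\sqrt\ell$, which gives the second.

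(ii) Let $k=\lfloor cd/\ell\rfloor$, let $z'$ keep the $k$ entries of $z$ of largest magnitude, and let $w_1=B^\top z'/d$. Then $\|w_1\|\le2\|z\|/\sqrt d$ and $\|z-z'\|_\infty\le\|z\|/\sqrt k$. By (i), for small $c$ we can write $z-Bw_1=z_1+z_2$ with $\|z_1\|\le\|z\|/2$ and $\|z_2\|_\infty\le C\sqrt{\ell/d}\,\|z\|$. Repeat with $z_1$ in place of $z$, and sum the geometric series.
\end{proof}

\subsection{What remains of the RIP}

Lower isometry bounds are known to be insensitive to heavy tails \cite{KM15}. We need a version that tolerates the deletion of a thin set, together with a bilinear estimate.

\begin{lemma}\label{lem:rip}
There is $\delta\lep\sqrt\eta$ such that, w.p.\ at least $1-Cn^{-2}$, the following hold for every thin $\Gamma$ and every $E$ of rank at most $2r$.
\begin{enumerate}
\item[(i)] $\|E\|_{\Omega\setminus\Gamma}\ge(1-\delta)\|E\|_F$.
\item[(ii)] If $\|u\|,\|v\|\le2$ and $\min\{|a_i^\top u|,|b_j^\top v|\}\le\Lambda$ for all $(i,j)\in\Omega\setminus\Gamma$, then
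$|\ip{E,uv^\top}_{\Omega\setminus\Gamma}-u^\top Ev|\le\delta\|E\|_\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $A,B$ satisfying \eqref{eq:features}. Let $\mathcal B$ be the set of matrices of rank at most $2r$ and Frobenius norm at most $4$. Let $\psi$ clip a real number to $[-K,K]$, where $K=\Lambda^2$. Each $E\in\mathcal B$ equals $PQ^\top$ with $\|P\|_F^2=\|Q\|_F^2\le4\sqrt{2r}$. So $|E[i,j]|\le K$ unless $i$ is spiky for $P$ or $j$ is spiky for $Q$. By \eqref{eq:spiky}, the set $\Gamma_E$ of observed entries changed by clipping is thin. Moreover, the sum of $E[i,j]^2$ over all entries in these spiky rows and columns is at most $Cdn$. With the first bound in \eqref{eq:features} and Cauchy-Schwarz, this gives
\[
\Big|\frac1{n^2}\sum_{i,j}\psi(E[i,j])\psi(F[i,j])-\ip{E,F}\Big|\le C\sqrt{d/n}\qquad\forall E,F\in\mathcal B .
\]
Discretizing $P$ and $Q$ gives an $n^{-2}$-net of $\mathcal B$ of size $e^{Cdr\ell}$. Apply the scalar Bernstein inequality to each pair in the net, with $R=K^2/m$, $\sigma^2=K^4/m$ and $t=Cdr\ell$. Moving to the net changes each $\psi(E[i,j])$ by at most $2d/n^2$. Hence, w.p.\ at least $1-Cn^{-2}$,
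\begin{equation}\label{eq:clipped}
\Big|\frac1m\sum_{(i,j)\in\Omega}\psi(E[i,j])\psi(F[i,j])-\ip{E,F}\Big|\lep\sqrt\eta\qquad\forall E,F\in\mathcal B .
\end{equation}
Let $\Gamma'=\Gamma\cup\Gamma_E\cup\Gamma_F$. Removing $\Gamma'$ changes the average in \eqref{eq:clipped} by at most $K^2|\Gamma'|/m\lep\eta$, and leaves no clipped terms. Thus $|\ip{E,F}_{\Omega\setminus\Gamma'}-\ip{E,F}|\lep\sqrt\eta$.

Normalize $\|E\|_F=1$. Taking $F=E$ proves (i). For (ii), take $F=uv^\top$. On $\Gamma'\setminus\Gamma$ we have $F[i,j]^2\le\Lambda^2((a_i^\top u)^2+(b_j^\top v)^2)$, so $\|F\|_{\Gamma'\setminus\Gamma}^2\lep\eta$ by \eqref{eq:edge}. Therefore $|\ip{E,F}_{\Gamma'\setminus\Gamma}|\lep\sqrt\eta\,\|E\|_\Omega$. Since $\|E\|_\Omega\ge1/2$ by (i), the claim follows.
\end{proof}

From now on we work on this event as well.

\section{Proof of Theorem~\ref{thm:upper} (Landscape Guarantee)}\label{app:upper}

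Let $U_*,V_*\in\R^{d\times r}$ be isometries spanning $\col(M^*)$ and $\row(M^*)$, and let $P_*=U_*U_*^\top$, $Q_*=V_*V_*^\top$. Let $I_0$ be the set of rows spiky for $U_*$, and $J_0$ the set of columns spiky for $V_*$. Define the weights
\[
\alpha_i=\frac dm\|U_*^\top a_i\|^2,\qquad \beta_j=\frac dm\|V_*^\top b_j\|^2 .
\]
By \eqref{eq:spiky}, both $\sum_{i\in I_0}\alpha_i$ and $\sum_{j\in J_0}\beta_j$ are $\lep d^2/m$. Two numbers measure how $\Omega$ meets the spiky rows and columns:
\[
H=\sum_{i\in I_0\text{ observed}}\alpha_i+\sum_{j\in J_0\text{ observed}}\beta_j,\qquad
\Theta=\Big(1+\frac m{d^2}\Big)\sum_{(i,j)\in\Omega\cap(I_0\times J_0)}\alpha_i\beta_j .
\]
For a sufficiently large absolute constant $C_2$, we shall use the conditions
\begin{align}
\sqrt H\,\eta+\Theta&\le\Lambda^{-C_2},\label{eq:D0}\\
(m/d^2)H&\le\Lambda^{-C_2},\label{eq:D1}\\
H(H\eta+\Theta)&\le\Lambda^{-C_2}.\label{eq:D2}
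\end{align}

Let $\epsilon=\Lambda^{-8}$ and $\tau=\Lambda^{-18}$. Call row $i$ \emph{heavy} if $\alpha_i>\tau$. Rows outside $I_0$ have $\alpha_i\lep\eta$, so all heavy rows lie in $I_0$, and their number is $\lep d^2/m$. Let $\Omega_{\rm h}$ be the part of $\Omega$ in heavy rows, and set
\[
h_j=\sum_{i\text{ heavy},\ i\sim j}\alpha_i,\qquad N=\{j:h_j>0\}.
\]
Then $\tau\le h_j\le H$ for $j\in N$, and $|N|\lep(d^2/m)\Delta\lep\eta d$.

Outside the heavy rows there is an upper isometry. For a row $i$ that is not heavy, the vector $(U_*^\top a_i)\otimes b_j/\sqrt m\in\R^{rd}$ has squared norm at most $2\tau$. Given $A,B$, the expected sum of the outer products of these vectors over $\Omega\setminus\Omega_{\rm h}$ is at most $(1+C\sqrt\eta)I$. By the matrix Chernoff bound with $t=\epsilon$, w.p.\ at least $1-n^{-2}$,
\begin{equation}\label{eq:light}
\|L\|_{\Omega\setminus\Omega_{\rm h}}\le(1+\epsilon)\|L\|_F\qquad\text{whenever }\col(L)\subseteq\col(M^*).
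\end{equation}
We assume \eqref{eq:light} and its symmetric version. The next three lemmas are deterministic.

In all three, $(U,V)$ is a critical point, $M=UV^\top$, $E=M-M^*\ne0$, $\sigma=\sigma_r(M)$ and $s=\|E\|_\Omega$. Lemma~\ref{lem:rip}(i) gives $s\ge(1-\epsilon)\|E\|_F$. Since the gradient vanishes,
\begin{equation}\label{eq:first}
\ip{E,Z}_\Omega=0\qquad\text{if }\col(Z)\subseteq\col(M)\text{ or }\row(Z)\subseteq\row(M).
\end{equation}

\subsection{Localizing the first-order condition}

For each column $j$, define
\[
s_j^2=\frac1m\sum_{i\sim j}E[i,j]^2,\qquad q_j=s_j^2+\frac{\|Eb_j\|^2+s^2\|V_*^\top b_j\|^2}d .
\]

\begin{lemma}\label{lem:local}
$\sum_j\sqrt{h_j}\,q_j\lep(\sqrt H\eta+\Theta)s^2$ and $\sum_jh_jq_j\lep(H\eta+\Theta)s^2$.
\end{lemma}

\begin{proof}
We may assume $k=|N|\ge1$. Let $P$ be the orthogonal projector onto $\col(M)$, and put
\[
t_j=\frac{PEb_j}{\sqrt d},\qquad g_j=\frac{\sqrt d}m\sum_{i\sim j}E[i,j]\,Pa_i .
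\]
We first prove that
\begin{equation}\label{eq:balance}
\sum_{j\in N}\|t_j+g_j\|^2\lep\eta s^2 .
\end{equation}
Fix a unit vector $u\in\col(M)$. Let $\bar t,\bar g\in\R^n$ have entries $u^\top t_j$ and $u^\top g_j$, and let $\Phi=\max_{|S|\le k}\|\bar g_S\|$. Take a unit vector $z$ with at most $k$ nonzero entries, and let $v,S$ be as in Lemma~\ref{lem:kernel}(i). Let $\Gamma$ be the part of $\Omega$ in the columns $S$, which is thin. Then $\ip{E,uv^\top}_\Gamma=\sum_{j\in S}\bar g_j\,b_j^\top v/\sqrt d$, and so
\[
|\ip{E,uv^\top}_\Gamma-\bar g^\top z|\le C\sqrt{k\ell/d}\;\Phi .
\]
Since $u^\top Ev=\bar t^\top z$, Lemma~\ref{lem:rip}(ii) gives $|\ip{E,uv^\top}_{\Omega\setminus\Gamma}-\bar t^\top z|\le\delta s$. The two inner products sum to zero by \eqref{eq:first}. Hence
\[
|(\bar t+\bar g)^\top z|\le\delta s+C\sqrt{k\ell/d}\;\Phi .
\]
Now $|\bar t^\top z|\le2\|E\|_F\le4s$ and $k/d\lep\eta$. Maximizing over $z$ gives $\Phi\le5s+\Phi/2$, so $\Phi\le10s$. Substituting back yields $\|(\bar t+\bar g)_N\|\lep\sqrt\eta\,s$. Summing the squares over an orthonormal basis of $\col(M)$ proves \eqref{eq:balance}.

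Next, $(I-P)E=-(I-P)M^*=RV_*^\top$ for a matrix $R$ with $\|R\|_F\le2s$. Let
\[
\varphi_j^2=\|V_*^\top b_j\|^2\cdot\frac1m\sum_{i\sim j}\|R^\top a_i\|^2 .
\]
By Cauchy-Schwarz, $g_j^\top t_j=\frac1m\sum_{i\sim j}E[i,j]\,(E-RV_*^\top)[i,j]\ge s_j^2-s_j\varphi_j$. Thus $\|t_j\|^2+s_j^2\le\|t_j+g_j\|\|t_j\|+\varphi_js_j$, which implies $\|t_j\|^2+s_j^2\le\|t_j+g_j\|^2+\varphi_j^2$. Also, $\|Eb_j\|^2\le d\|t_j\|^2+4s^2\|V_*^\top b_j\|^2$. Therefore
\[
q_j\le\|t_j+g_j\|^2+\rho_j,\qquad\text{where }\rho_j=\varphi_j^2+5s^2\|V_*^\top b_j\|^2/d .
\]
For $j\notin J_0$ we have $\|V_*^\top b_j\|^2\le C\Lambda$. Applying \eqref{eq:edge} to the part of $\Omega$ in the columns $N$, which is thin, gives $\sum_{j\in N\setminus J_0}\rho_j\lep\eta s^2$. For $j\in J_0$, we use $\sum_{i\sim j}\|R^\top a_i\|^2\le C(d+\Delta\ell)s^2$ and $\Delta\ell/d\le m/d^2$ to get $\rho_j\le C(1+m/d^2)\beta_js^2$. Hence $\sum_{j\in J_0}h_j\rho_j\le C\Theta s^2$. Both claims follow from these estimates and \eqref{eq:balance}, since $h_j\le H$ and $\sqrt{h_j}\le h_j/\sqrt\tau$.
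\end{proof}

\subsection{Critical points are nearly rank deficient}

\begin{lemma}\label{lem:firstorder}
Assume \eqref{eq:D0}. Then
\begin{enumerate}
\item[(i)] $s\le2\|E\|_F$, and both $\|(I-P_*)E\|_F$ and $\|E(I-Q_*)\|_F$ are at most $\sqrt{6\epsilon}\,\|E\|_F$;
\item[(ii)] $\sigma<\Lambda^{-3}\|E\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $L$ \emph{admissible} if $\col(L)\subseteq\col(M^*)$, $\row(E-L)\subseteq\row(M)$, and $\|Lb_j\|\le\epsilon^{-1}\sqrt{dq_j}$ for all $j$. For such $L$ we have $|L[i,j]|\le\|U_*^\top a_i\|\|Lb_j\|$. Cauchy-Schwarz within each column, Lemma~\ref{lem:local} and \eqref{eq:D0} give
\[
|\ip{E,L}_{\Omega_{\rm h}}|\le\sum_js_j\sqrt{h_j/d}\,\|Lb_j\|\le\epsilon^{-1}\sum_j\sqrt{h_j}\,q_j\le\epsilon s^2 .
\]
By \eqref{eq:first} and \eqref{eq:light}, $s^2=\ip{E,L}_\Omega\le(1+\epsilon)s\|L\|_F+\epsilon s^2$. Thus every admissible $L$ satisfies
\begin{equation}\label{eq:admissible}
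\|L\|_F\ge\frac{1-\epsilon}{1+\epsilon}\,s\ge(1-3\epsilon)\|E\|_F .
\end{equation}

(i) The matrix $L=P_*E$ is admissible, because $E-L=(I-P_*)M$ and $\|Lb_j\|\le\|Eb_j\|$. So \eqref{eq:admissible} gives $s\le2\|E\|_F$ and $\|(I-P_*)E\|_F^2\le6\epsilon\|E\|_F^2$. The remaining bound is symmetric.

(ii) Suppose $\sigma\ge\Lambda^{-3}\|E\|_F$. Then $M$ has rank $r$. Let $Q=M^+M$ and $L=E(I-Q)=-M^*(I-Q)$. We have $Qb_j=M^+Eb_j+M^+M^*Q_*b_j$ and $\|M^+M^*\|_2\le1+\Lambda^3$. Hence
\[
\|Lb_j\|\le\|Eb_j\|+\|E\|_F\|Qb_j\|\le(1+\Lambda^3)\big(\|Eb_j\|+2s\|V_*^\top b_j\|\big)\le5\Lambda^3\sqrt{dq_j},
\]
and $L$ is admissible. On the other hand, $Q$ and $Q_*$ are orthogonal projectors of equal rank, so by (i),
\[
\|Q-Q_*\|_2=\|Q(I-Q_*)\|_2=\|M^+E(I-Q_*)\|_2\le\Lambda^3\sqrt{6\epsilon}.
\]
It follows that $\|L\|_F\le(1+\Lambda^3)\sqrt{6\epsilon}\,\|E\|_F\le\|E\|_F/2$, contradicting \eqref{eq:admissible}.
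\end{proof}

\subsection{A direction of negative curvature}

\begin{lemma}\label{lem:secondorder}
Assume \eqref{eq:D0} and at least one of \eqref{eq:D1}, \eqref{eq:D2}. Then the Hessian of $f$ at $(U,V)$ has a negative eigenvalue.
\end{lemma}

\begin{proof}
Suppose not. Then for all $\dot U,\dot V\in\R^{d\times r}$,
\begin{equation}\label{eq:hessian}
2\ip{E,\dot U\dot V^\top}_\Omega+\|\dot UV^\top+U\dot V^\top\|_\Omega^2\ge0 .
\end{equation}
We test this along the weakest singular pair of $M$, as in \cite{HLB20}. If $M$ has rank less than $r$, then without loss of generality $Uz=0$ for a unit vector $z$. Taking $\dot U=txz^\top$, $\dot V=\pm yz^\top/t$ and $t\to0$ shows that $\ip{E,xy^\top}_\Omega=0$ for all $x,y\in\R^d$. Then $s=0$, a contradiction.

So $M$ has rank $r$. If $\bar U\Sigma\bar V^\top$ is its compact SVD, then $U=\bar U\Sigma^{1/2}G$ and $V=\bar V\Sigma^{1/2}G^{-\top}$ for an invertible $G$. Let $e_r$ be the last standard basis vector of $\R^r$, and let $u=\bar Ue_r$, $v=\bar Ve_r$. Taking $\dot U=xe_r^\top G$ and $\dot V=-ye_r^\top G^{-\top}$ in \eqref{eq:hessian} gives
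\begin{equation}\label{eq:second}
\ip{E,xy^\top}_\Omega\le\sigma\big(\|xv^\top\|_\Omega^2+\|uy^\top\|_\Omega^2\big)\qquad\forall x,y\in\R^d .
\end{equation}
By Lemma~\ref{lem:firstorder}(i), $\|P_*EQ_*\|_F\ge\|E\|_F/2$. We may thus fix unit vectors $x\in\col(M^*)$ and $y\in\row(M^*)$ with $x^\top Ey\ge\|E\|_F/(2\sqrt r)$.

\emph{Case \eqref{eq:D1}.} Let $z_i=a_i^\top x$ for the observed rows in $I_0$, and $z_i=0$ otherwise. Then $\|z\|^2\le(m/d)H\le d\Lambda^{-C_2}$. Let $w$ be given by Lemma~\ref{lem:kernel}(ii) for $A$, and put $x'=x-w$. Then $\|x'-x\|\le4\Lambda^{-C_2/2}$, and $(a_i^\top x')^2\le C\Lambda$ for every observed row $i$. Define $y'$ in the same way. By Lemma~\ref{lem:rip}(ii) with $\Gamma=\emptyset$,
\[
\ip{E,x'y'^\top}_\Omega\ge x'^\top Ey'-\delta s\ge\frac{\|E\|_F}{4\sqrt r}.
\]
By \eqref{eq:edge}, $\|x'v^\top\|_\Omega^2$ and $\|uy'^\top\|_\Omega^2$ are at most $C\Lambda\ell$. So \eqref{eq:second} gives $\sigma\ge c\Lambda^{-2}\|E\|_F$, contradicting Lemma~\ref{lem:firstorder}(ii).

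\emph{Case \eqref{eq:D2}.} The set $\Gamma=\Omega\cap(I_0\times J_0)$ is thin, and $\|xy^\top\|_\Gamma^2\le\Theta$. Outside $\Gamma$, the hypothesis of Lemma~\ref{lem:rip}(ii) holds for $x,y$. Hence
\[
\ip{E,xy^\top}_\Omega\ge x^\top Ey-(\delta+\sqrt\Theta)s\ge\frac{\|E\|_F}{4\sqrt r}.
\]
By \eqref{eq:light}, $\|xv^\top\|_\Omega^2\le2+\gamma$, where $\gamma=\sum_{j\in N}h_j(b_j^\top v)^2/d$. We bound $\gamma$ in two ways. First, $\gamma\le H\|B_N\|_2^2/d\le2H$. Second, $\sigma v=E^\top u+M^{*\top}u$, where $M^{*\top}u$ lies in $\row(M^*)$ and has norm at most $\sigma+\|E\|_F\le4s$. Thus $\sigma|b_j^\top v|\le\|Eb_j\|+4s\|V_*^\top b_j\|\le\sqrt{17dq_j}$, and Lemma~\ref{lem:local} gives $\sigma^2\gamma\lep(H\eta+\Theta)s^2$. Multiplying the two bounds,
\[
\sigma\gamma\lep\sqrt{H(H\eta+\Theta)}\;s .
\]
The term $\|uy^\top\|_\Omega^2$ is symmetric. Now \eqref{eq:second} and \eqref{eq:D2} yield $\|E\|_F/(4\sqrt r)\le4\sigma+\Lambda^{C-C_2/2}\|E\|_F$. For large $C_2$ this again contradicts Lemma~\ref{lem:firstorder}(ii).
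\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $A,B$ satisfying \eqref{eq:features}. The weights are then fixed, and each row or column is observed w.p.\ at most $\min\{1,m/n\}$. Hence $H\lep d^2/m$ always, and
\[
\mathbb EH\lep\frac{d^2}{\max\{m,n\}},\qquad \mathbb E\Theta\lep\Big(1+\frac m{d^2}\Big)\frac m{n^2}\cdot\frac{d^4}{m^2}=\frac{d^4}{mn^2}+\frac{d^2}{n^2}.
\]
Consequently,
\[
\mathbb E[H\eta^2+\Theta]\lep\pi_1,\qquad \mathbb E[(m/d^2)H]\lep\frac mn,\qquad \mathbb E[H(H\eta+\Theta)]\lep\frac{d^5}{m^2n}+\pi_1 .
\]
By Markov's inequality, \eqref{eq:D0} fails w.p.\ $\lep\pi_1$, and \eqref{eq:D1}, \eqref{eq:D2} both fail w.p.\ $\lep\pi_1+\pi_2$. The other exceptional events have probability at most $Cn^{-2}\le\pi_1$.

Part (b) now follows from Lemma~\ref{lem:secondorder}. For part (a), let $X=AMB^\top$ be near the target. Weyl's inequality gives $\sigma_r(X)\ge\|X-X^*\|_F/99$, and \eqref{eq:features} then gives $\sigma_r(M)\ge\|E\|_F/200$. By Lemma~\ref{lem:firstorder}(ii), this is impossible at a critical point with $E\ne0$.
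\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Bad Local Minima)}\label{app:lower}

\subsection{An auxiliary lemma}

All three targets have the form
\[
M^*=\kappa U_0V_0^\top+M_1,\qquad M_1=u_*v_*^\top,
\]
where $U_0,V_0\in\R^{d\times(r-1)}$ are isometries, $U_0^\top u_*=V_0^\top v_*=0$, and $\kappa\ge1$ is large. For $r=1$ the first term is absent. Let
\[
T=\{U_0Y_1^\top+Y_2V_0^\top:Y_1,Y_2\in\R^{d\times(r-1)}\},\qquad \mathcal W=\{Z+uv^\top:Z\in T,\ u,v\in\R^d\}.
\]
Write $W=W_T+W_\perp$ for the orthogonal decomposition with respect to $T$. Then $\mathcal W$ is the closed set of matrices for which $W_\perp=(I-U_0U_0^\top)W(I-V_0V_0^\top)$ has rank at most one. For $W\in\mathcal W$, the matrices $W$ and $W-M_1$ have rank at most $2r$. Put $F(W)=\|W-M_1\|_\Omega^2$.

Consider a functional $\xi(W)=g^\top Wh$ with $U_0^\top g=V_0^\top h=0$ and $\xi(M_1)>0$. We call $\{W\in\mathcal W:\xi(W)=0\}$ the \emph{wall}. Since $\xi(W)=\xi(W_\perp)$ and $W_\perp$ has rank at most one, every point of the wall satisfies
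\begin{equation}\label{eq:wall}
g^\top W_\perp=0\quad\text{or}\quad W_\perp h=0 .
\end{equation}

\begin{lemma}\label{lem:wall}
Assume that $\|E\|_\Omega>0$ for every nonzero $E$ of rank at most $2r$. Suppose that some $W'\in\mathcal W$ satisfies $\xi(W')<0$ and $F(W')<\min_{\rm wall}F$. Then, for all sufficiently large $\kappa$, $f$ has a local minimum with value in $(0,2F(W')]$.
\end{lemma}

\begin{proof}
By compactness, $\|E\|_\Omega/\|E\|_F$ is bounded away from zero on matrices of rank at most $2r$, so $F$ is coercive on $\mathcal W$. We may assume that $W'$ minimizes $F$ on $\mathcal W\cap\{\xi\le0\}$. Note that $F(W')>0$, as $W'\ne M_1$. Choose $R$ so that $F(W)>F(W')$ whenever $W\in\mathcal W$ and $\|W\|_F\ge R$. Let $\mathcal K=\{W\in\mathcal W:\xi(W)\le0,\ \|W\|_F\le R\}$.

Write matrices in blocks with respect to orthonormal bases that start with $U_0$ and $V_0$. For $\kappa>R$ define
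\[
\Psi(W)=\begin{pmatrix}\kappa I+W_{11}&W_{12}\\ W_{21}&W_{22}+W_{21}(\kappa I+W_{11})^{-1}W_{12}\end{pmatrix}.
\]
By the Schur complement formula, $\Psi$ maps $\{W\in\mathcal W:\|W\|_F<\kappa\}$ homeomorphically onto a relatively open subset of the matrices of rank at most $r$. As $\kappa\to\infty$, $\Psi(W)-M^*\to W-M_1$ uniformly on $\mathcal K$. So for large $\kappa$, the minimum of $\|\Psi(W)-M^*\|_\Omega^2$ over $\mathcal K$ lies in $(0,2F(W')]$, and it is attained at a point with $\xi(W)<0$ and $\|W\|_F<R$. This $\Psi(W)$ is a local minimizer among matrices of rank at most $r$. By continuity of $(U,V)\mapsto UV^\top$, each of its factorizations is a local minimum of $f$.
\end{proof}

Given $A,B$, there are finitely many sets $\Omega$, and we use finitely many functionals $\xi$. The lemma is also unaffected by the normalization $1/m$. One value of $\kappa$ thus serves all $\Omega$, and $M^*$ is a legitimate target. It remains to choose $u_*,v_*,U_0,V_0$ and to exhibit $\xi$ and $W'$.

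\subsection{Case (a): the wrong sign at an unobserved corner}

Here $\eta=d/n$. Let $D=m/n\ge\Lambda^{C_0}$. The assumptions imply $m\le d^2$, so $D\le\eta d$ and $p\le\eta^2$. In particular, we may assume $(1,1)\notin\Omega$.

\emph{The target.} Let $g=a_1/\|a_1\|$ and $h=b_1/\|b_1\|$. Let $\Sigma_A=\frac1n\sum_{i\ge2}a_ia_i^\top$, define $\Sigma_B$ likewise, and set
\[
u_*=\Sigma_A^{-1}g,\qquad v_*=\Sigma_B^{-1}h .
\]
By \eqref{eq:features}, $\|u_*-g\|$ and $\|v_*-h\|$ are at most $C\sqrt\eta$, so $\xi(M_1)>0$. The vector $g$ is uniform on the sphere and independent of $(a_i)_{i\ge2}$. Hence w.p.\ at least $1-Cn^{-2}$ we have $|a_i^\top u_*|\le C\sqrt\ell$ for all $i\ge2$, and likewise for $v_*$. Choose $U_0$ orthogonal to $a_1$ and $u_*$, with $\|U_0^\top a_i\|^2\le C\Lambda$ for all $i$. A uniformly random isometry orthogonal to these two vectors has this property with positive probability. Choose $V_0$ in the same way. None of these choices involves $m$.

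\emph{The objective.} Let $\Omega_0$ be the part of $\Omega$ outside the first row and column, let $F_0=\|M_1\|_{\Omega_0}^2$, and let $Y=\frac1m\sum_{(i,j)\in\Omega_0}M_1[i,j]\,a_ib_j^\top$. Given $A,B$, we have $\mathbb EY=\Sigma_AM_1\Sigma_B=gh^\top$. The Bernstein inequality applies with $R\le C\ell d/m$ and $\sigma^2\le C\ell^2d/m$. So w.p.\ at least $1-n^{-2}$, the number $\rho=2\sqrt{2r}\,\|Y-gh^\top\|_2$ satisfies $\rho^2\lep d/m=\eta/D$. For $W\in\mathcal W$,
\begin{equation}\label{eq:expand}
F(W)-F_0=\|W\|_{\Omega_0}^2-2\xi(W)-2\ip{Y-gh^\top,W}+\|W-M_1\|_{\Omega\setminus\Omega_0}^2,
\end{equation}
and the third term is at most $\rho\|W\|_F$ in absolute value.

\emph{The wall.} Let $\mathcal V$ be the span of $v_*$ and the columns of $V_0$. For $j\ge2$, the projection of $b_j$ onto $\mathcal V$ has squared norm at most $C\Lambda$. By the matrix Chernoff bound, w.p.\ at least $1-n^{-2}$,
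\[
\sum_{j\ge2:\,(1,j)\in\Omega}(b_j^\top v)^2\ge\frac D2\|v\|^2\qquad\forall v\in\mathcal V .
\]
Let $W$ be on the wall. By \eqref{eq:wall} and symmetry, assume $a_1^\top W_\perp=0$. Then $(W-M_1)^\top a_1=W_T^\top a_1-(a_1^\top u_*)v_*$, with $W_T^\top a_1\in\col(V_0)$. This vector lies in $\mathcal V$ and has norm at least $\sqrt d/2$. The last term of \eqref{eq:expand} is thus at least $Dd/(8m)=\eta/8$. Lemma~\ref{lem:rip}(i) gives $\|W\|_{\Omega_0}^2\ge\|W\|_F^2/2$. Hence
\[
\min_{\rm wall}F-F_0\ge\frac\eta8-\frac{\rho^2}2\ge\frac\eta{10}.
\]

\emph{A point behind the wall.} Let $\zeta=(D/d)^{2/3}\le1$ and $x=\sqrt{\zeta d}$. Let $u,v$ be the minimal norm solutions of
\begin{align*}
a_1^\top u&=x,& a_i^\top u&=-M_1[i,1]/x\quad\text{for }(i,1)\in\Omega,\\
b_1^\top v&=-x,& b_j^\top v&=M_1[1,j]/x\quad\text{for }(1,j)\in\Omega .
\end{align*}
Each system has at most $C\ell D\le cd/\ell$ equations, so its Gram matrix is at least $(d/2)I$. The entries of $M_1$ that appear are at most $C\sqrt{d\ell}$ in absolute value. Therefore
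\[
\|u\|^2,\ \|v\|^2\lep\frac1d\Big(x^2+\frac{Dd}{x^2}\Big)=\zeta+\sqrt\zeta .
\]
The matrix $W'=uv^\top$ agrees with $M_1$ on $\Omega\setminus\Omega_0$, and it satisfies $\|W'\|_F^2\lep\zeta$ and $-2\zeta\le\xi(W')<0$. Given $A,B$, it is independent of $\Omega_0$, so the conditional mean of $\|W'\|_{\Omega_0}^2$ is at most $2\|W'\|_F^2$. By Markov's inequality and \eqref{eq:expand}, w.p.\ at least $1-1/\Lambda$,
\[
F(W')-F_0\lep\zeta+\frac\eta D=\eta\Big[\Big(\frac{m^2n}{d^5}\Big)^{1/3}+\frac nm\Big].
\]
For large $C_0$ this gives $F(W')-F_0<\eta/10$, and Lemma~\ref{lem:wall} applies. \qed

\subsection{Case (b): flipping both factors at a large observed entry}

Cases (b) and (c) share a construction. Given $1\le k\le cd/\ell$, let $u_*$ be the unit vector in the direction of $A_{[k]}^+\mathbf 1$. Then $a_i^\top u_*$ has the same value $x>0$ for all $i\in[k]$, and
\begin{equation}\label{eq:x}
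d/(2k)\le x^2\le2d/k .
\end{equation}
Let $U_0$ be orthogonal to $a_1,\dots,a_k$. The vector $v_*$ will have unit norm, and we take $\xi(W)=a_i^\top Wv_*$ for a suitable $i\in[k]$. In both cases we find $W'$ with $F(W')\le C/\Lambda^2$. Since $\sigma_r(M^*)=1$, the claimed distance to the target then follows from Lemma~\ref{lem:wall}, Lemma~\ref{lem:rip}(i) and \eqref{eq:features}.

In case (b), let $k=\lceil\Lambda^3n/\sqrt m\rceil$. By assumption,
\begin{equation}\label{eq:k}
\Lambda^3\le k\le2\Lambda^{3-C_0/2}\,d^2/m,
\end{equation}
and in particular $k\le cd/\ell$. Define $v_*,V_0,y$ from $B$ exactly as $u_*,U_0,x$ were defined from $A$. Since $pk^2\ge\Lambda^6$, the set $\Omega$ meets $[k]\times[k]$ w.p.\ at least $1-n^{-2}$. Let $(i,j)$ be the first such entry in lexicographic order. Every $Z\in T$ has $Z[i,j]=0$.

Let $W$ be on the wall. By \eqref{eq:wall}, either $W[i,j]=0$, whereas $M_1[i,j]=xy$, or else $W_\perp v_*=0$, and then $\|W-M_1\|_F\ge1$. Hence
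\[
\min_{\rm wall}F\ge\min\Big\{\frac{d^2}{4k^2m},\ \frac12\Big\}.
\]
Now let
\[
W'=\Big(u_*-\frac{2x\,a_i}{\|a_i\|^2}\Big)\Big(v_*-\frac{2y\,b_j}{\|b_j\|^2}\Big)^\top .
\]
Then $W'[i,j]=xy$, $\xi(W')=-x(1-2y^2/\|b_j\|^2)<0$, and $\|W'-M_1\|_F^2\le C/k$. Given $A,B$ and $(i,j)$, every other entry is observed w.p.\ at most $p$. So the conditional mean of $F(W')$ is at most $C/k$, and $F(W')\le C\Lambda/k$ w.p.\ at least $1-1/\Lambda$. By \eqref{eq:k}, this is at most $C/\Lambda^2$ and less than $\min_{\rm wall}F$. \qed

\subsection{Case (c): one large factor at an isolated entry}

In this case the wall is only slightly higher than the point behind it. We therefore start from the best point of the wall and improve it, using a leave-one-out argument in the spirit of \cite{MWCC20}.

Here $\eta=d/m$. Let $k=\lceil\Lambda^2n/m\rceil$. By assumption, $\Lambda^3\le k\le2\Lambda^{2-C_0}\eta^3d$. So \eqref{eq:x} gives
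\begin{equation}\label{eq:large}
x^2\eta^3\ge\Lambda^{C_0-3}.
\end{equation}
Let $(v_*,V_0)$ be any fixed $d\times r$ isometry. W.p.\ at least $1-Cn^{-2}$, both $|b_{j'}^\top v_*|$ and $\|V_0^\top b_{j'}\|$ are at most $\Lambda$ for all $j'$, and $\Omega$ meets $[k]\times[n]$. Let $(i,j)$ be the first such entry in lexicographic order. It is the only element of $\Omega$ in its row and in its column, except w.p.\ $2m/n\le2/\Lambda$. The variable $y=b_j^\top v_*$ is standard normal, so $|y|\ge1/\Lambda$ except w.p.\ $1/\Lambda$. We assume all these events.

Let $\Omega'=\Omega\setminus\{(i,j)\}$ and $F'(W)=\|W-M_1\|_{\Omega'}^2$, so that
\[
F(W)=F'(W)+\frac1m\big(W[i,j]-xy\big)^2 .
\]
By Lemma~\ref{lem:rip}(i), $F'$ attains its minimum on the wall. Neither $F'$ nor the wall depends on $b_j$. We may thus select a minimizer $W^\circ$, whenever one exists, as a function of $\Omega$, $A$ and the other rows of $B$.

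\emph{The wall.} Let $\lambda=x/\|a_i\|$, so that $\lambda^2\le4/k\le4/\Lambda^3$. The point $M_1-\lambda a_iv_*^\top/\|a_i\|$ lies on the wall. Lemma~\ref{lem:rip}(ii), with $\Gamma=\emptyset$ and $E=uv^\top=a_iv_*^\top/\|a_i\|$, shows that $F\le(1+3\delta)\lambda^2$ at this point.

Consider any $W$ on the wall with $F'(W)\le(1+3\delta)\lambda^2$. This includes $W^\circ$ and the minimizers of $F$ on the wall. By Lemma~\ref{lem:rip}(i),
\begin{equation}\label{eq:close}
\|W_T\|_F^2+\|W_\perp-M_1\|_F^2\le(1+6\delta)\lambda^2<1 .
\end{equation}
Hence $W_\perp v_*\ne0$, and $a_i^\top W_\perp=0$ by \eqref{eq:wall}. This forces $\|W_\perp-M_1\|_F\ge\lambda$, so $\|W_T\|_F^2\le6\delta\lambda^2$. Consequently,
\begin{equation}\label{eq:unfit}
|W[i,j]|=|a_i^\top W_TV_0V_0^\top b_j|\le\sqrt{6\delta}\,\Lambda x\le x|y|/2 .
\end{equation}
Applying this to a minimizer of $F$ on the wall, we obtain
\begin{equation}\label{eq:barrier}
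\min_{\rm wall}F\ge F'(W^\circ)+\frac{x^2y^2}{4m}\ge F'(W^\circ)+\frac{x^2\eta}{4\Lambda^2d}.
\end{equation}

\emph{A point behind the wall.} Write $W^\circ_\perp=uv^\top$ with $u=W^\circ_\perp v_*$. Then $v^\top v_*=1$ and $a_i^\top u=0$, and $\|u\|,\|v\|\le2$ by \eqref{eq:close}. Given $\Omega$, the vector $v$ is independent of $b_j$, so $|b_j^\top v|\le\Lambda$ except w.p.\ $4/\Lambda^2$. Define
\[
W'=W^\circ_T+(u+\dot u)(v+\dot v)^\top,\qquad \dot u=-\frac{x^{1/3}a_i}{\|a_i\|^2},\qquad \dot v=\frac{\omega\,b_j}{\|b_j\|^2},
\]
where $\omega$ is chosen so that $W'[i,j]=W^\circ[i,j]-x^{1/3}(b_j^\top v+\omega)$ equals $xy$. By \eqref{eq:unfit} and $x\ge1$, we have $|\omega|\lep x^{2/3}$. Thus $\|\dot v\|\lep x^{2/3}/\sqrt d\le d^{-1/6}$, and $\|\dot v\|\le1/2$ by \eqref{eq:standing}. It follows that $\xi(W')=-x^{1/3}(1+\dot v^\top v_*)<0$.

The whole line $W^\circ+tu\dot v^\top$, $t\in\R$, lies on the wall. Optimality of $W^\circ$ therefore gives $\ip{W^\circ-M_1,u\dot v^\top}_{\Omega'}=0$. The set $\Omega'$ avoids row $i$ and column $j$. For $i'\ne i$ and $j'\ne j$ we have $|a_{i'}^\top\dot u|\le C\sqrt\ell\|\dot u\|$ and $|b_{j'}^\top\dot v|\le C\sqrt\ell\|\dot v\|$. So by \eqref{eq:edge},
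\[
\|\dot u(v+\dot v)^\top\|_{\Omega'}\lep\frac{x^{1/3}}{\sqrt d},\qquad \|u\dot v^\top\|_{\Omega'}\lep\frac{x^{2/3}}{\sqrt d}.
\]
Also, $\|W^\circ-M_1\|_{\Omega'}\le2\lambda\le3x/\sqrt d$. Since $F(W')=F'(W')$,
\[
F(W')-F'(W^\circ)=2\ip{W^\circ-M_1,\dot u(v+\dot v)^\top}_{\Omega'}+\|u\dot v^\top+\dot u(v+\dot v)^\top\|_{\Omega'}^2\lep\frac{x^{4/3}}d .
\]
By \eqref{eq:large}, $x^2\eta\ge\Lambda^{C_0/3-1}x^{4/3}$. For large $C_0$, comparison with \eqref{eq:barrier} gives $F(W')<\min_{\rm wall}F\le2\lambda^2\le C/\Lambda^2$, and Lemma~\ref{lem:wall} applies. \qed

\end{document}
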